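\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, fullpage}

\newcommand{\E}{\mathbf{E}}
\newcommand{\ones}{\mathbf 1}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\let\phi\varphi
\let\epsilon\varepsilon

\title{Spectral Bounds on the Cost of MEV, Degree by Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of miner extractable value (MEV) is the gap between a validator's
largest and average payoff over the orderings of $n$ transactions. Angeris,
Chitra, Diamandis, and Kulkarni compared this cost with the Laplacian energy of
the payoff on a connected graph of orderings. We find the best constants in
their comparison for every such graph, correcting their lower bound. We then
refine the comparison for payoffs of degree at most $k$, which are sums of terms
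that each involve at most $k$ transactions. For all $1 \le k \le n-15$, we find
the best constants on the transposition graph and on the complete graph, and
show that the largest cost of such a payoff with values in $[0,1]$ is exactly
$1-(n-k)!/n!$. For the remaining degrees, we determine the spectral constants on
these graphs up to an absolute factor.
\end{abstract}

\section*{Introduction}
A validator who builds a block chooses the order of its transactions, and can
often profit from that choice. This profit is one form of \emph{miner
extractable value}, or MEV~\cite{daian}. It has been bounded for particular
applications, such as constant function market makers~\cite{kdc}. A protocol
designer would also like bounds that use only general features of the payoff,
such as how much it changes when two transactions are swapped, or how many
transactions interact at a time.

\paragraph{The cost of MEV.} Angeris, Chitra, Diamandis, and
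Kulkarni~\cite{acdk} view a payoff as a function $f$ on the symmetric group and
define its cost as $C(f) = \max f - \E f$. They show that $C(f) \le 1 - 1/n!$
when $0 \le f \le 1$. They also place a connected graph $G$ on the orderings,
with Laplacian eigenvalues $0 = \lambda_1 < \lambda_2 \le \dots \le
\lambda_{n!}$ and energy $C_G$, and state the spectral comparison
\begin{equation}\label{eq:old}
    \sqrt{\frac{C_G(f)}{n!\,\lambda_{n!}}} \le C(f)
    \le \sqrt{\frac{C_G(f)}{\lambda_2}}.
\end{equation}
For the transposition graph they obtain the upper constant $\sqrt{(n-1)n!}/2$,
and they suggest that the structure of this graph should allow much better
bounds.

\paragraph{Payoffs of bounded degree.} Chitra~\cite{chitra} brought the degree
of a payoff into the study of MEV. For payoffs of degree $k$ restricted to an
intersecting family of orderings, he states a bound on the normalized cost of
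the form $1 - \Omega(n^{-2k})$, for fixed $k$. Barvinok~\cite[Thm.~1.2]{barvinok}
had earlier compared the maximum and the $L^2$ norm of a matrix coefficient of
any compact group. His inequality implies that a nonnegative function of degree
at most $k$ is at most $D_k$ times its mean, where $D_k$ is the dimension of the
space of functions of degree at most $k$, about $n^{2k}/k!$ for fixed $k$.
Barvinok and Stephen~\cite{bs} study the values of functions of degree two by
averaging over conjugacy classes.

\paragraph{Nonnegative functions on permutations.} The factor $D_k$ cannot be
lowered past $N_k = n!/(n-k)!$, because of the indicator that $k$ given
transactions occupy $k$ given positions. The factor $N_k$ is correct whenever a
sharply $k$-transitive set of permutations exists, as one sees by averaging over
its translates. For $k \ge 4$, however, such sets are known only when
$n - k \le 2$ and for two Mathieu groups. The factor $N_k$ would also follow if
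every nonnegative function of degree at most $k$ were a nonnegative combination
of these indicators. This holds for $k=1$ and was asserted for all $k$
in~\cite[Thm.~27]{efp}, but Filmus~\cite{filmus} showed that it fails already
for $k=2$.

\paragraph{This paper.} In~\S\ref{sec:all} we find the best constants
in~\eqref{eq:old} for every graph, by an elementary argument. The upper constant
for the transposition graph is $(\sqrt2+o(1))/n$, and the lower bound
in~\eqref{eq:old} turns out to need a correction. The two best constants differ
by a factor of at least $n!-1$ on every graph, so a closer comparison must use
more information about the payoff. Our main theorem, in~\S\ref{sec:degree}, uses
its degree. For every $1 \le k \le n-15$, it gives the best constants on the
transposition graph and the complete graph, and shows that $N_k$ is the correct
factor above. For fixed $k$, the gap between the two constants is polynomial in
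$n$. For $k > n-15$ our lower bounds lose an absolute factor. The proof rests on
a quadrature rule for the symmetric group, which we construct
in~\S\ref{sec:rule}.

\section{The cost of MEV on a graph}\label{sec:all}
In this section we fix notation and treat payoffs with no restriction on their
degree.

\paragraph{Set up.} Fix $n \ge 2$ transactions. An ordering is a permutation
$\pi \in S_n$, where $\pi(i)$ is the position of transaction $i$. A payoff is a
function $f: S_n \to \reals$, which we also treat as a vector. We write $\E f$
for its uniform average and $\delta_\pi$ for the indicator of $\pi$, and set
\[
    C(f) = \max f - \E f, \qquad \osc f = \max f - \min f.
\]
A \emph{permutation graph} is a connected simple graph $G$ with vertex set
$S_n$. If $E$ is its edge set and $L$ is its Laplacian, the energy of $f$ is
\[
    C_G(f) = f^TLf = \sum_{\{\pi,\pi'\} \in E} (f(\pi) - f(\pi'))^2.
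\]
Given a generating set $T = T^{-1}$ without the identity, the \emph{Cayley
graph} of $T$ joins $\pi$ to $\tau\pi$ for each $\tau \in T$. The
\emph{transposition graph} is the case where $T$ consists of all transpositions.

\subsection{Best constants}
Let $G$ be any permutation graph, with largest degree $\Delta$. Let
$K_G = \max_\pi L^+_{\pi\pi}$, where $L^+$ is the pseudoinverse of $L$. Then
every payoff satisfies
\begin{equation}\label{eq:all}
    \frac{1}{n!}\sqrt{\frac{C_G(f)}{\Delta}} \le C(f) \le \sqrt{K_G\,C_G(f)},
\end{equation}
and neither constant can be improved. Note that $K_G \le (1-1/n!)/\lambda_2$.

\paragraph{Proof.} The function $g = \max f - f$ is nonnegative, has the same
energy as $f$, and has $\ones^Tg = n!\,C(f)$. Therefore
\[
    C_G(f) \le \sum_{\{\pi,\pi'\}\in E} \left(g(\pi)^2 + g(\pi')^2\right)
    \le \Delta\,(\ones^Tg)^2,
\]
which is the lower bound. The upper bound is the usual argument from electrical
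networks (see~\cite[Ch.~3]{af}). For $v = L^+\delta_\pi$ we have
$f(\pi) - \E f = v^TLf$ and $v^TLv = L^+_{\pi\pi}$, and we apply the
Cauchy--Schwarz inequality to the form defined by $L$.

\paragraph{Tightness.} The lower bound is attained by $f = \ones - \delta_\pi$,
where $\pi$ has degree $\Delta$. The upper bound is attained by
$f = L^+\delta_\pi$, where $L^+_{\pi\pi} = K_G$, since then
$C(f) \ge f(\pi) = K_G = C_G(f)$. Also, $\delta_\pi$ and $\ones - \delta_\pi$
have the same energy, while their costs have ratio $n!-1$. The ratio of the two
constants is therefore at least $n!-1$.

\paragraph{A correction.} On the transposition graph, $\ones - \delta_\pi$ has
cost $1/n!$ and energy $\binom n2$, and $\lambda_{n!} = n(n-1)$. The left side
of~\eqref{eq:old} is then $1/\sqrt{2\,n!}$, so that inequality fails for
$n \ge 3$. Its derivation in~\cite{acdk} assumes $\max f = \|f\|_\infty$, which
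may cease to hold once the mean is subtracted. The derivation does prove the
same lower bound for $\max\{C(f), C(-f)\}$.

\subsection{The transposition graph}
For a partition $\nu$ of $n$, let $d_\nu$ be the dimension of the corresponding
irreducible representation. Diaconis and Shahshahani~\cite{ds} showed that the
Laplacian of the transposition graph acts on the $d_\nu^2$-dimensional space of
its matrix coefficients as the scalar
\[
    \theta_\nu = \binom n2 - \sum_{(i,j) \in \nu} (j-i),
\]
where $(i,j)$ is the box in row $i$ and column $j$. This gives $\lambda_2 = n$,
and hence the upper constant $1/\sqrt n$ in~\eqref{eq:old}. The best constant
$\sqrt{K_G}$ is smaller, since
\begin{equation}\label{eq:KG}
    K_G = \left(1 + O(n^{-2})\right)\binom n2^{-1}.
\end{equation}

\paragraph{Proof.} Here $\Delta = \binom n2$, and $K_G = (\tr L^+)/n!$ by
vertex transitivity. The adjacency eigenvalues $\alpha_i = \Delta - \lambda_i$
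satisfy $|\alpha_i| \le \Delta$, $\sum_i \alpha_i = 0$, and
$\sum_i \alpha_i^2 = n!\,\Delta$. Summing the identity
$1/\lambda_i = 1/\Delta + \alpha_i/\Delta^2 + \alpha_i^2/(\Delta^2\lambda_i)$
over $i \ge 2$ gives
\[
    K_G = \frac{1 - 2/n!}{\Delta}
    + \frac{1}{n!}\sum_{i \ge 2} \frac{\alpha_i^2}{\Delta^2\lambda_i}.
\]
We have $\theta_\nu \ge \binom n2 - \sum_i \binom{\nu_i}{2} \ge n(n-\nu_1)/2$.
So the partitions with $\nu_1 \le n/2$ contribute at most $4/(n^2\Delta)$ to the
last term. Choosing the first row of a standard tableau shows that
$\sum_{\nu_1 = j} d_\nu^2 \le \binom nj^2 (n-j)! = n!\binom nj/j!$. The other
partitions therefore contribute at most $2^n/\lceil n/2 \rceil!$,
and~\eqref{eq:KG} follows.

\section{Payoffs of bounded degree}\label{sec:degree}
In this section we state the main theorem and deduce it from a quadrature rule.

\subsection{Definitions and examples}
Let $1 \le k \le n-1$. A \emph{$k$-coset} is a set of the form
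\[
    \{\pi \in S_n \mid \pi(i_1) = j_1, \dots, \pi(i_k) = j_k\},
\]
where the $i$'s are distinct and so are the $j$'s. Let $V_k$ be the span of the
indicators of the $k$-cosets. We say $f$ has \emph{degree at most $k$} if
$f \in V_k$. The space $V_k$ contains the constants and is invariant under left
and right translations, and $V_{n-1}$ contains every payoff.
By~\cite[Thm.~7]{efp}, which is unaffected by the error noted above, $V_k$ is
also the span of the matrix coefficients of the representations $\nu$ with
$\nu_1 \ge n-k$.

\paragraph{Examples.} A liquidation that pays only when $k$ given transactions
open the block, in a given order, is the indicator of a $k$-coset. In the
frontrunning model of~\cite{acdk}, a validator whose trade has index $1$ and
size $x_1$ receives
\[
    F(s + x_1) - F(s), \qquad s = \sum_{i > 1} x_i \ones[\pi(i) < \pi(1)],
\]
where $F$ is the forward exchange function of the market. If $F$ is a polynomial
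of degree $k$ on the range traded, this is a polynomial of degree at most $k-1$
in $s$. The payoff then has degree at most $k$, however large the block is.

\paragraph{Constants.} Our bounds involve the four numbers
\[
    N_k = \frac{n!}{(n-k)!}, \qquad B_k = \binom n2 - \binom{n-k}{2},
\]
\[
    D_k = \sum_{\nu_1 \ge n-k} d_\nu^2, \qquad
    K_k = \frac{1}{n!}\sum_{n-k \le \nu_1 < n} \frac{d_\nu^2}{\theta_\nu}.
\]
A $k$-coset has probability $1/N_k$, each of its elements has $B_k$ neighbors
outside it in the transposition graph, and $D_k = \dim V_k$.

\subsection{Sharp bounds}
\paragraph{Main theorem.} {\itshape Let $1 \le k \le n-15$ and let $f$ have
degree at most $k$. Then
\begin{equation}\label{eq:range}
    \frac{1}{N_k}\osc f \le C(f) \le \left(1 - \frac{1}{N_k}\right)\osc f.
\end{equation}
On every permutation graph,
\begin{equation}\label{eq:general}
    \sqrt{\frac{C_G(f)}{n!\,\lambda_{n!}(N_k-1)}} \le C(f)
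    \le \sqrt{\frac{(D_k-1)\,C_G(f)}{n!\,\lambda_2}}.
\end{equation}
On the transposition graph,
\begin{equation}\label{eq:transp}
    \sqrt{\frac{C_G(f)}{n!\,B_kN_k}} \le C(f) \le \sqrt{K_k\,C_G(f)}.
\end{equation}
Each of the six inequalities is an equality for some nonconstant $f \in V_k$,
with $G$ the complete graph in the case of~\eqref{eq:general}.}

\paragraph{Implications.} For fixed $k$ and $n \to \infty$, the hook length
formula gives $D_k \sim n^{2k}/k!$ and $n!\,K_k \sim n^{2k-1}/(k \cdot k!)$. The
ratio of the two constants in~\eqref{eq:transp} is then asymptotic to
$n^{3k/2}/\sqrt{k!}$, so the energy determines the cost up to a polynomial
factor.

\paragraph{Quadrature rule.} The upper bounds in~\eqref{eq:general}
and~\eqref{eq:transp} are linear algebra. The other four inequalities come from
the following statement, proved in~\S\ref{sec:rule}.

{\itshape Let $k \ge 1$, $r = n-k \ge 15$, and $0 \le \beta \le 1/(2r+1)$. There
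are weights $w_\pi > 0$, indexed by the permutations that move more than $r$
points, such that every $g \in V_k$ satisfies
\begin{equation}\label{eq:rule}
    n!\,\E g = r!\left(1 + \beta\binom r2\right) g(\id)
    - r!\,\beta \sum_{\tau} g(\tau) + \sum_{\pi} w_\pi\, g(\pi),
\end{equation}
where $\tau$ ranges over the transpositions.}

For $\beta = 0$, fixed $k$, and large $n$, an identity of this form with weights
of either sign is implicit in the work of Ellis, Friedgut, and
Pilpel~\cite{efp}, whose weights are class functions, as ours will be. Our
application depends on the weights being positive.

\paragraph{Two pointwise bounds.} Let $1 \le k \le n-15$, let $g \in V_k$ be
nonnegative, and let $L$ be the Laplacian of the transposition graph. We claim
that, for every $\pi$,
\begin{equation}\label{eq:pointwise}
    g(\pi) \le N_k\,\E g, \qquad (Lg)(\pi) \le B_kN_k\,\E g.
\end{equation}
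After a right translation we may take $\pi = \id$. The first bound
is~\eqref{eq:rule} with $\beta = 0$ and the last sum dropped. If $k \ge 2$, then
$B_k \ge 2r+1$ and we may also take $\beta = 1/B_k$. The first two terms on the
right of~\eqref{eq:rule} then add up to $r!\,(Lg)(\id)/B_k$, which gives the
second bound.

If $k=1$, write $g(\pi) = \sum_i c_{i\pi(i)}$. Duality for the assignment
problem gives numbers with $u_i + v_j \le c_{ij}$ and
$\sum_i u_i + \sum_j v_j = \min g$. Replacing $c_{ij}$ by
$c_{ij} - u_i - v_j + (\min g)/n$ writes $g$ as a nonnegative combination of
indicators of $1$-cosets. Each of these has mean $1/N_1$ and Laplacian at most
$B_1$ everywhere, so the second bound holds here too.

\paragraph{Proof of the main theorem.} The first bound in~\eqref{eq:pointwise},
applied to $f - \min f$, gives the right side of~\eqref{eq:range}. Now let
$g = \max f - f$, so that $\E g = C(f)$ and $\max g = \osc f$. The same bound
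gives the left side of~\eqref{eq:range}. It also gives
$\E g^2 \le N_k (\E g)^2$, so on any permutation graph
\begin{equation}\label{eq:variance}
    C_G(f) \le \lambda_{n!}\, n!\left(\E g^2 - (\E g)^2\right)
    \le \lambda_{n!}\,n!\,(N_k-1)\,C(f)^2.
\end{equation}
On the transposition graph, the second bound in~\eqref{eq:pointwise} gives
\[
    C_G(f) = \sum_\pi g(\pi)(Lg)(\pi) \le n!\,B_kN_k\,C(f)^2.
\]

For the upper bounds, let $\Pi$ be the orthogonal projection onto the functions
of mean zero in $V_k$. It commutes with translations, so all of its diagonal
entries equal $(D_k-1)/n!$. Hence
\[
    f(\pi) - \E f = (\Pi\delta_\pi)^T(\Pi f)
    \le \sqrt{(D_k-1)/n!}\;\|\Pi f\|_2,
\]
which is a case of Barvinok's inequality~\cite{barvinok}. Since
$\lambda_2\|\Pi f\|_2^2 \le C_G(f)$, we get the right side
of~\eqref{eq:general}. On the transposition graph, $\Pi$ commutes with $L$, and
$\Pi L^+$ commutes with right translations. So $v = \Pi L^+\delta_\pi$ satisfies
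\[
    v^TLf = f(\pi) - \E f, \qquad v^TLv = v(\pi) = \tr(\Pi L^+)/n! = K_k,
\]
and the Cauchy--Schwarz inequality gives the right side of~\eqref{eq:transp}.

\paragraph{Tightness.} Let $g$ be the indicator of a $k$-coset. It attains the
upper bound in~\eqref{eq:range}. The payoff $\ones - g$ has cost $1/N_k$,
variance $(N_k-1)/N_k^2$, and energy $n!\,B_k/N_k$ on the transposition graph.
All nonzero eigenvalues of the complete graph are equal, so this payoff attains
all three lower bounds. The upper bounds in~\eqref{eq:general}
and~\eqref{eq:transp} are attained by $\Pi\delta_\pi$ and $\Pi L^+\delta_\pi$,
respectively.

\subsection{Extensions}
\paragraph{Worst-cost functions.} Let $1 \le k \le n-15$, and let $\pi^\star$
maximize $f \in V_k$. Since the weights in~\eqref{eq:rule} are strictly
positive, $f$ attains the upper bound in~\eqref{eq:range} if and only if it
takes its minimum at every ordering that agrees with $\pi^\star$ in fewer than
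$k$ positions.

\paragraph{Other Cayley graphs.} Let $G$ be the Cayley graph of any generating
set $T$, such as the adjacent swaps. Let $B$ be the maximum, over sets $J$ of
$k$ positions, of the number of $\tau \in T$ that move a point of $J$. For
$1 \le k \le n-15$ and $f \in V_k$,
\begin{equation}\label{eq:cayley}
    \sqrt{\frac{C_G(f)}{2\,n!\,BN_k}} \le C(f)
    \le \sqrt{\frac{\tr(\Pi L^+)}{n!}\,C_G(f)}.
\end{equation}
The upper bound and its tightness are proved as above. For the lower bound, note
that $V_k$ is the sum of the spaces of functions of $(\pi(i_1), \dots,
\pi(i_k))$. On each of these, $L$ acts as the Laplacian of a multigraph with
degrees at most $B$. Its eigenvalues on $V_k$ are thus at most $2B$, which can
replace $\lambda_{n!}$ in~\eqref{eq:variance}. The complement of a $k$-coset
whose positions form a maximizing set $J$ has cost $1/N_k$ and energy
$n!\,B/N_k$. So the lower constant is within a factor $\sqrt2$ of the best one.

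\paragraph{The remaining degrees.} The upper bounds in~\eqref{eq:general},
\eqref{eq:transp}, and~\eqref{eq:cayley}, and their tightness, did not use
$k \le n-15$. We show in~\S\ref{sec:cycle} that, for all $1 \le k \le n-1$,
every nonnegative $g \in V_k$ satisfies
\begin{equation}\label{eq:weak}
    \max g \le (n-k)N_k\,\E g.
\end{equation}
So for $k > n-15$ the bounds~\eqref{eq:range}, \eqref{eq:general},
and~\eqref{eq:cayley} hold with $14N_k$ in place of $N_k$. The coset examples
show that this loses only an absolute factor in the lower constants.

Some restriction on $k$ is needed in~\eqref{eq:transp}. The space $V_{n-2}$ is
the orthogonal complement of the sign character, so for $n \ge 4$ it contains
$f = -\delta_{\id} - \delta_\pi$ with $\pi$ a $4$-cycle. This payoff has
$C_G(f) = 2\binom n2$, while $n!\,B_{n-2}N_{n-2}\,C(f)^2 = 2\binom n2 - 2$.

\section{Constructing the quadrature rule}\label{sec:rule}
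In this section we prove~\eqref{eq:rule}. We fix $r = n-k$ and construct weights
that depend only on the nontrivial cycles of a permutation, so that one
construction serves all $n$. We first show that the rule is exact when a certain
linear functional vanishes on an ideal of polynomials. We then write down
weights for which this nearly holds, and correct them without losing positivity.

\subsection{Cycle polynomials}\label{sec:cycle}
Let $\cA = \reals[p_2, p_3, \dots]$ and put $p_1 = 1$. For a permutation $\pi$,
let $p_\pi$ be the product of $p_j$ over its cycle lengths $j$. The monomials of
$\cA$ are $p_\mu = \prod_i p_{\mu_i}$, where $\mu$ is a possibly empty partition
with all parts at least $2$. We write $|\mu|$ for the sum of the parts and
$t(\mu)$ for the number of parts equal to $2$. If $p_\pi = p_\mu$, then $\pi$
moves $|\mu|$ points.

Let $h_\ell$ be the average of $p_\pi$ over $S_\ell$, with $h_0 = 1$. The cycle
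index formula~\cite[\S I.2]{macdonald} says that
\[
    H := \sum_{\ell \ge 0} h_\ell z^\ell
    = \exp\Big(\sum_{j \ge 1} p_jz^j/j\Big),
    \qquad P := \sum_{j \ge 1} p_jz^j = zH'/H.
\]
Let $I$ be the ideal of $\cA$ generated by $h_r, h_{r+1}, \dots$.

\paragraph{Exactness.} If a linear functional $\psi: \cA \to \reals$ vanishes on
$I$, then
\begin{equation}\label{eq:exact}
    \sum_{\pi \in S_n} \psi(p_\pi)\,g(\pi) = 0
    \quad \text{for all } g \in V_{n-r}.
\end{equation}

\paragraph{Proof.} We use the Frobenius and Jacobi--Trudi
formulas~\cite[\S I.7, \S I.3]{macdonald}, specialized to $p_1=1$:
\[
    p_\pi = \sum_{\nu} \chi^\nu(\pi)\,s_\nu, \qquad
    s_\nu = \det(h_{\nu_i - i + j})_{i,j}.
\]
Here $\chi^\nu$ ranges over the irreducible characters of $S_n$, and
$h_\ell = 0$ for $\ell < 0$. If $\nu_1 < r$, then $\chi^\nu$ is orthogonal to
$g$. If $\nu_1 \ge r$, then the first row of the determinant lies in $I$, so
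$s_\nu \in I$. Hence $\sum_\pi g(\pi)p_\pi \in I$.

\paragraph{Substitutions.} Let $Q = 1 + z + \cdots$ be a polynomial in $z$ of
degree less than $r$, with coefficients in $\cA$. Sending each $p_j$ to the
coefficient of $z^j$ in $zQ'/Q$ defines an algebra homomorphism on $\cA$. By the
cycle index formula it sends $H$ to $Q$, so it vanishes on $I$.

\paragraph{A basic bound.} We can now prove~\eqref{eq:weak}, which is trivial
for $r=1$. For $r \ge 2$, let $\psi: \cA \to \reals$ be the substitution given
by $Q = \sum_{j<r} z^j/j!$. Then
\[
    \psi(P) = z - \frac{z^r}{(r-1)!\,Q}.
\]
The coefficients of $Q$ are nonincreasing, so $(1-z)Q = 1 - Y$, where $Y$ has no
constant term and has nonnegative coefficients with sum $1$. By induction, the
coefficients of $1/(1-Y)$ lie in $[0,1]$, so those of $1/Q = (1-z)/(1-Y)$ lie in
$[-1,1]$. It follows that $|\psi(p_\pi)| \le 1/(r-1)!$ for $\pi \ne \id$. For
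nonnegative $g$, equation~\eqref{eq:exact} gives $g(\id) \le n!\,\E g/(r-1)!$,
and translating gives~\eqref{eq:weak}.

\subsection{Correcting an approximate rule}
From now on, $r \ge 15$. Write $H = H_- + H_+$, where $H_-$ collects the terms
of degree less than $r$ in $z$. Let $R: \cA \to \cA$ be the substitution given
by $Q = H_-$, so that $R$ vanishes on $I$. From $zH' = PH$ we get
\begin{equation}\label{eq:R}
    R(P) - P = \frac{PH_+ - zH_+'}{H_-}
    = z\frac{d}{dz}\log\left(1 - \frac{H_+}{H}\right).
\end{equation}
In particular, $Rp_j = p_j$ for $j < r$. Since
$1/H = 1 - z + \frac12(1-p_2)z^2 + \cdots$, we also have
\begin{equation}\label{eq:low}
    Rp_r = p_r - rh_r, \qquad
    Rp_{r+2} = p_{r+2} - (r+2)\left(h_{r+2} - h_{r+1}
    + \tfrac12(1-p_2)h_r\right).
\end{equation}

\paragraph{Correction bound.} Given a linear functional $\phi$ on $\cA$, define
$[y] = \sup_\mu 2^{|\mu|}|\phi(yp_\mu)|$ for $y \in \cA$. (This may be
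infinite.) Then, for every $\mu$,
\begin{equation}\label{eq:correction}
    |\phi(Rp_\mu) - \phi(p_\mu)| \le \frac{11}{3}\sum_{\ell \ge r} \ell\,[h_\ell].
\end{equation}
The bound is uniform in $\mu$, which is what lets us treat all $n$ at once.

\paragraph{Proof.} Give $\cA$ the submultiplicative norm
$\|\sum_\mu c_\mu p_\mu\| = \sum_\mu |c_\mu|2^{-|\mu|}$. The quantity $[\cdot]$
is subadditive, and $[yp_\mu] \le 2^{-|\mu|}[y]$, so $[yy'] \le [y]\,\|y'\|$.
Extend $\|\cdot\|$ and $[\cdot]$ to power series in $z$ by summing over
coefficients. These properties continue to hold.

We have $\|P\| = 3/2$ and
$\|H^{-1}\| \le \exp(1 + \sum_{j\ge2} 2^{-j}/j) = 2\sqrt e$. The coefficients of
$h_\ell$ are nonnegative, so $\sum_\ell \|h_\ell\|z^\ell = e^{z/2}/(1-z/2)$, and
$\|h_\ell\| \le e2^{-\ell}$. Thus $\|H_+\| \le e2^{-14}$. Expanding
$H_-^{-1} = H^{-1}(1 - H_+/H)^{-1}$ as a geometric series gives
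\[
    \|H_-^{-1}\| \le \frac{2\sqrt e}{1 - 2\sqrt e \cdot e2^{-14}} < \frac{10}{3}.
\]
Since $\ell + 3/2 \le 11\ell/10$ for $\ell \ge 15$, the middle expression
in~\eqref{eq:R} now gives
\[
    [R(P) - P] \le \frac{11}{3}\sum_{\ell \ge r}\ell\,[h_\ell], \qquad
    \|R(P) - P\| \le \frac{11}{3}\sum_{\ell \ge 15} \ell\, e2^{-\ell} < \frac14.
\]
By the second estimate, $p_j$ and $Rp_j$ have norm at most $1/2$ for all
$j \ge 2$. If $\mu$ has $d$ parts, then
\[
    Rp_\mu - p_\mu = \sum_{i=1}^d (Rp_{\mu_i} - p_{\mu_i})
    \prod_{j<i} Rp_{\mu_j} \prod_{j>i} p_{\mu_j}.
\]
Hence $[Rp_\mu - p_\mu] \le d\,2^{1-d}[R(P)-P] \le [R(P)-P]$. As
$|\phi(y)| \le [y]$, this proves~\eqref{eq:correction}.

\subsection{An approximate rule}
Fix $0 \le \beta \le 1/(2r+1)$ and set $\gamma = (1 - \beta r)/(r+1)$, so that
\[
    \beta \le \frac{1}{2r+1} \le \gamma \le \frac{1}{16}.
\]
Let $q_m = \sum_{i=0}^m (-1)^i/i!$ be the probability that a random permutation
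of $m$ points has no fixed point, and let $q_m = 0$ for $m<0$. We will use that
$|q_m - 1/e| \le 1/(m+1)!$ for $m \ge -1$, and that $q_m \ge 1/3$ for $m \ge 2$.

\paragraph{The weights.} For $j \ge 0$, define
\[
    a_{r+1+j} = e\left((1-\gamma)q_j + \gamma q_{j-1}\right), \qquad
    b_{r+2+j} = e\beta\,\frac{(-1)^j}{j!},
\]
and let $a_M$ and $b_M$ be zero at all smaller integer indices. These sequences
are chosen so that
\begin{equation}\label{eq:gf}
    e^{z-1}\sum_M a_Mz^M = \frac{z^{r+1}}{1-z} - \gamma z^{r+1}, \qquad
    e^{z-1}\sum_M b_Mz^M = \beta z^{r+2}.
\end{equation}
Let $\sigma$ be the linear functional on $\cA$ with
$\sigma(1) = r!\,(1 + \beta\binom r2)$ and $\sigma(p_2) = -r!\,\beta$, which is
zero on all other monomials. The approximate weights, and the functional that we
will correct, are
\[
    \tilde w(\mu) = \sigma(p_\mu) + a_{|\mu|}
    + \left(t(\mu) - \tfrac12\right)b_{|\mu|},
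    \qquad \phi(p_\mu) = \tilde w(\mu) - 1.
\]

\paragraph{Decay.} For every integer $M$,
\begin{equation}\label{eq:decay}
    |a_M - 1| \le 7\cdot 2^{r-M}, \qquad |Mb_M| \le 14 \cdot 2^{r-M}, \qquad
    |b_M| \le 2^{r-M}.
\end{equation}
The first bound is clear for $M \le r$, and for $M = r+1+j$ it follows from
\[
    2^{j+1}|a_M - 1| \le e\,2^{j+1}\left(\frac{1}{(j+1)!} + \frac{\gamma}{j!}\right)
    \le e(2 + 4\gamma) < 7.
\]
For $M = r+2+j$, the quantity $2^{M-r}M|b_M| = 4e\beta(r+2+j)2^j/j!$ is largest
at $j=2$, where it is at most $8e(r+4)/(2r+1) < 14$. The third bound follows
from the second, since $b_M = 0$ for $M < 17$.

\paragraph{Residuals.} For all $\ell \ge r$ and all $\mu$, we claim that
\begin{equation}\label{eq:residual}
    |\phi(h_\ell p_\mu) - \rho(\ell,\mu)| \le 2^{-|\mu|}\epsilon_\ell,
    \qquad \epsilon_\ell = \frac{2^{r-1}(3/2)^\ell}{(\ell-1)!},
\end{equation}
where
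\[
    \rho(\ell,\mu) = \begin{cases}
        \frac{r!}{\ell!}\left(1 - \beta\left(\binom\ell2 - \binom r2\right)\right)
            & \mu = \emptyset,\ \ell \ge r+2\\[2pt]
        -\beta\,\frac{r!}{\ell!} & \mu = (2),\ \ell \ge r+1\\[2pt]
        0 & \text{otherwise.}
    \end{cases}
\]

\paragraph{Proof.} Write $u = |\mu|$ and $t = t(\mu)$. For each integer $m$, set
$c_m = a_{m+u} - 1 + tb_{m+u}$. A uniform element of $S_\ell$ moves exactly $m$
points with probability $q_m/(\ell-m)!$. Its number of $2$-cycles, times the
indicator of this event, has expectation $q_{m-2}/(2(\ell-m)!)$. Therefore
\[
    \phi(h_\ell p_\mu) = \sigma(h_\ell p_\mu) + \sum_{m=0}^\ell
    \frac{q_mc_m + \frac12(q_{m-2} - q_m)b_{m+u}}{(\ell-m)!}.
\]
We split this into a main term and an error,
\begin{align*}
    \Phi_0 &= \sigma(h_\ell p_\mu)
        + \frac1e\sum_{m=-\infty}^{\ell}\frac{c_m}{(\ell-m)!},\\
    \Phi_1 &= \sum_{m=-\infty}^{\ell}\frac{(q_m - 1/e)c_m}{(\ell-m)!}
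        + \frac12\sum_{m=0}^\ell \frac{(q_{m-2}-q_m)b_{m+u}}{(\ell-m)!}.
\end{align*}
Taking the coefficient of $z^{\ell+u}$ in~\eqref{eq:gf} gives
\[
    \Phi_0 = \sigma(h_\ell p_\mu) - \ones[\ell+u=r] - \gamma\ones[\ell+u=r+1]
    + t\beta\ones[\ell+u=r+2].
\]
The first term vanishes unless $\mu$ is $\emptyset$ or $(2)$, and
\[
    \sigma(h_\ell) = \frac{r!}{\ell!}
    \left(1 - \beta\left(\binom\ell2 - \binom r2\right)\right),
    \qquad \sigma(h_\ell p_2) = -\beta\,\frac{r!}{\ell!}.
\]
Since $u \ne 1$, the other three terms can be nonzero only when $(\ell,\mu)$ is
$(r,\emptyset)$, $(r+1,\emptyset)$, and $(r,(2))$, respectively. There they
cancel $\sigma(h_r) = 1$, $\sigma(h_{r+1}) = \gamma$, and
$\sigma(h_rp_2) = -\beta$. So $\Phi_0 = \rho(\ell,\mu)$.

To bound the error, note that $t \le u/2 = ((m+u) - m)/2$, so~\eqref{eq:decay}
gives
\[
    2^u|c_m| \le \left(14 + \tfrac12\max\{-m,0\}\right)2^{r-m}, \qquad
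    2^u|b_{m+u}| \le 2^{r-m}.
\]
Put $Z = 2^r(3/2)^\ell/\ell!$. In the first sum of $2^u\Phi_1$, the terms with
$m \ge -1$ contribute, in absolute value, at most
\[
    15\sum_{m=-1}^\ell \frac{2^{r-m}}{(m+1)!\,(\ell-m)!} = \frac{45Z}{\ell+1}
    \le 3Z.
\]
The terms with $m = -i \le -2$ contribute at most
\[
    \sum_{i \ge 2}\frac{(14+i/2)\,2^{r+i}}{(\ell+i)!}
    \le \frac{2^r}{\ell!}\sum_{i\ge2}(14+i/2)\,8^{-i} \le Z.
\]
Since $|q_m - q_{m-2}| = |m-1|/m!$ for $m \ge 0$, the second sum contributes at
most
\[
    \frac12\sum_{m=0}^\ell\frac{(m+1)\,2^{r-m}}{m!\,(\ell-m)!}
    = \left(\frac\ell6 + \frac12\right)Z.
\]
The total is at most $(\ell/6 + 9/2)Z \le \ell Z/2 = \epsilon_\ell$, because
$\ell \ge 15$. This proves~\eqref{eq:residual}.

\paragraph{Size of the correction.} The errors satisfy
\begin{equation}\label{eq:eps}
    \epsilon_{\ell+1} \le \frac{\epsilon_\ell}{10}, \qquad
    \epsilon_r = \frac{3^r}{2(r-1)!} \le \frac{1}{50r^2}.
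\end{equation}
For the last inequality, $r^2\epsilon_r$ is less than $0.019$ at $r=15$ and
decreases from there. For $j \ge 2$ we have
\[
    0 \le \beta\left(\binom{r+j}{2} - \binom r2\right)
    \le \frac j2\cdot\frac{2r+j-1}{2r+1} \le \frac{j^2}{4},
    \qquad 4\beta \le 1 \le \frac{j^2}{4}.
\]
So~\eqref{eq:residual} implies
\[
    [h_r] \le \epsilon_r, \qquad
    [h_{r+1}] \le \epsilon_{r+1} + \frac{4\beta}{r+1}, \qquad
    [h_{r+j}] \le \epsilon_{r+j} + \frac{j^2}{4}\,\frac{r!}{(r+j)!}
    \quad (j \ge 2).
\]
Summing these, and using~\eqref{eq:eps} and $r \ge 15$, we get
\[
    \sum_{\ell\ge r}\ell\,[h_\ell] \le 2r\epsilon_r + \frac{4}{31}
    + \sum_{j\ge2}\frac{j^2}{4}\,16^{1-j} < 0.003 + 0.130 + 0.073 < 0.21.
\]
We define the corrected weights by $w(\mu) = 1 + \phi(Rp_\mu)$.
By~\eqref{eq:correction},
\begin{equation}\label{eq:close}
    |w(\mu) - \tilde w(\mu)| < 0.77 \quad \text{for every } \mu.
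\end{equation}

\subsection{Positivity}
The functional $\phi \circ R$ vanishes on $I$. If we set $w_\pi = w(\mu)$
whenever $p_\pi = p_\mu$, then~\eqref{eq:exact} says that
$\sum_{\pi \in S_n} w_\pi g(\pi) = n!\,\E g$ for all $g \in V_{n-r}$. To
obtain~\eqref{eq:rule}, it remains to show that
\[
    w(\mu) = \sigma(p_\mu) \ \text{ if } |\mu| \le r, \qquad
    w(\mu) > 0 \ \text{ if } |\mu| > r.
\]
From the definitions, $a_{r+1} = e(1-\gamma)$, $a_{r+2} = e\gamma$, and
$a_M \ge e/3$ for $M \ge r+3$. We consider three cases.

\paragraph{Short cycles.} Suppose all parts of $\mu$ are less than $r$. Then
$Rp_\mu = p_\mu$, so $w(\mu) = \tilde w(\mu)$. This equals $\sigma(p_\mu)$ when
$|\mu| \le r$. It equals $e(1-\gamma) > 0$ when $|\mu| = r+1$, and is at least
$e(\gamma - \beta/2) > 0$ when $|\mu| = r+2$. When $|\mu| = r+2+j$ with
$j \ge 1$, we have $|t(\mu) - 1/2| \le (r+1+j)/2$, so
\[
    \tilde w(\mu) \ge \frac e3 - \frac{e\beta(r+1+j)}{2\,j!}
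    \ge e\left(\frac13 - \frac{r+2}{4r+2}\right) > 0.
\]

\paragraph{Long cycles.} Suppose some part of $\mu$ is at least $r$. If
$|\mu| = r+2+j$ with $j \ge 1$, then $t(\mu) \le (j+2)/2$, so
\[
    \tilde w(\mu) \ge \frac e3 - \frac{e\beta(j+1)}{2\,j!}
    \ge \frac e3 - \frac{e}{31} > 0.8.
\]
If $\mu = (r+1)$, then $\tilde w(\mu) = e(1-\gamma) > 0.8$. In both situations,
\eqref{eq:close} gives $w(\mu) > 0$.

\paragraph{The last three cycle types.} Only $(r)$, $(r,2)$, and $(r+2)$ remain,
and for these we use~\eqref{eq:low}. Every monomial of $h_r$ has $|\mu| \le r$,
so $\phi(h_r) = \sigma(h_r) - 1 = 0$ exactly. Hence
$w((r)) = \tilde w((r)) = 0$, as required. Next, by~\eqref{eq:residual}
and~\eqref{eq:eps},
\[
    w((r,2)) = \tilde w((r,2)) - r\phi(h_rp_2) \ge e\gamma - r\epsilon_r > 0.
\]
Finally, $(r+2)\rho(r+2,\emptyset) = \gamma - \beta$, so
\begin{align*}
    w((r+2)) &\ge e\left(\gamma - \frac\beta2\right) - (\gamma - \beta)
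    - (r+2)\left(\epsilon_{r+2} + \epsilon_{r+1} + \frac58\epsilon_r\right)\\
    &\ge \frac{e\gamma}{2} - (r+2)\epsilon_r
    \ \ge\ \frac{e}{2(2r+1)} - \frac{r+2}{50r^2} \ >\ 0,
\end{align*}
where the second step uses $\gamma \ge \beta$. This proves the quadrature
rule~\eqref{eq:rule}, and with it the main theorem.

\section{Conclusion}
We found the best constants relating the cost of MEV to the energy of an
arbitrary payoff on any permutation graph. For payoffs of degree at most
$k$, with $1 \le k \le n-15$, we found them on the transposition graph and the
complete graph, and within a factor $\sqrt2$ on every Cayley graph. Among such
payoffs with a given range, a liquidation that pins $k$ transactions to $k$
positions has the largest cost, and its complement has the smallest.

\paragraph{Future work.} We do not know whether~\eqref{eq:range} holds for all
$k > n-15$, where our bound loses a factor of $n-k$ in $N_k$. The lower bound
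in~\eqref{eq:transp} fails at $k = n-2$ when $n \ge 4$, and it would be
interesting to find the exact range in which it holds. One may also ask whether
the factor $2$ in~\eqref{eq:cayley} can be removed for other generating sets,
such as the adjacent swaps.

\end{document}
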